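# No-Regret Forecasting with Finitely Many Moving Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Combination weights are usually computed from a few moving averages of past squared errors and their cross products. We determine when such averages suffice for no-regret forecasting. The data are bounded but otherwise arbitrary, the loss is squared, and the weights lie in the simplex. The averages use $k$ fixed integrable kernels with a common bandwidth that diverges more slowly than the horizon. Some measurable rule based on these averages has no regret if and only if the span of the kernels contains a *divisible family* of densities. In that case a simple average of egalitarian ridge regressions has no regret. No finite collection of kernels with bounded support qualifies, and for every $k\geq2$ there are $k$ kernels that qualify only jointly. For a fixed number of experts, the minimax average regret with $k$ rolling windows of optimally chosen lengths is $\exp\{-\Theta(k)\}$.

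*Keywords*: Forecast Combination Puzzle, No-Regret Forecasting, Rolling Window, Egalitarian Ridge Regression, Maximum Principle

*JEL Classification*: C22, C52, C53

## 1 Introduction

A decision maker who combines forecasts first summarizes the experts' track records and then turns the summary into weights. Since Bates and Granger (1969), the usual summary has been a rolling or discounted matrix of second moments of forecast errors. The resulting weights often lose to the simple average. This forecast combination puzzle has prompted many refinements of the second step, including the egalitarian shrinkage of Diebold and Shin (2019).

Su (2021) seeks a method that is at least as good as equal weights in the long run, with no model of the data generating process. That paper forms committees by ridge regression on a rolling window and pools them with a hedge algorithm. It also presumes that the committee of all experts weakly improves on equal weights. This raises a question about the first step. Does a rolling window, or several windows and discounting schemes together, retain enough information for *any* rule to have such a guarantee?

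We answer this question for bounded data, squared loss, convex weights, and any finite collection of fixed kernels with a common growing bandwidth. The rule may be any measurable, time-varying function of the current forecasts and the current kernel-weighted moment matrices. There are three findings.

First, no-regret forecasting is possible exactly when the span of the kernels contains a divisible family (Theorem 1). Roughly, a random lag drawn from any member must split into a short step and a fresh lag drawn from the family. The same condition decides whether, in large panels, a rule can both avoid losing to equal weights and learn to follow a uniformly superior expert. When the condition holds, an average of egalitarian ridge regressions does both.

Second, the condition concerns the kernels collectively. It fails for every finite collection with bounded support (Proposition 1). It can also hold for a $k$-dimensional span while failing for every proper subspace (Proposition 2).

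Third, the cost of using $k$ rolling windows is exponentially small in $k$ (Theorem 2). Whatever their relative lengths, every rule has worst-case long-run average regret at least $6^{-k}/(32k)$. With $M$ experts and suitable lengths, a new algorithm has at most $9\cdot2^{-k}\log M$.

The closest work is Schneider and Vodrahalli (2024), which builds on Zapechelnyuk (2008). For linear rewards, they show that mean-based algorithms on one rolling window have nonvanishing regret, as do stationary rules that are symmetric within that window. They also obtain vanishing regret by averaging over all window lengths up to a growing bound. Our results cover any fixed number of kernels, of any shape. Exponential discounting is studied by Chernov and Zhdanov (2010), and filtered replicator dynamics by Abdelraouf and Shamma (2026). Foster, Rakhlin, and Sridharan (2018) study the sufficiency of cumulative statistics, which do not forget. In econometrics, averaging across estimation windows goes back at least to Pesaran and Timmermann (2007).

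The main difficulty is to extract linear structure from an arbitrary rule. We consider the stationary environments in which the statistics never signal that a given expert is better. These environments are closed under independent sums, so the values of the statistics that they produce form a convex cone. We show that this cone obeys a maximum principle. The passage from a maximum principle to a Markov representation follows an idea from potential theory (Hunt, 1957). The convexity argument for sufficiency is related to that of Zames and Falb (1968).

Below, $\triangle^M$ is the probability simplex in $\mathbb R^M$, $\iota_m$ is its $m$-th vertex, and $\mathbf 1$ is the vector of ones. Section 2 describes the decision maker's information. Section 3 gives the characterization, and Section 4 treats rolling windows. Section 5 concludes. Proofs are in the appendix.

## 2 Data from Moving Windows

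There are $M\geq2$ experts and $T$ rounds. In round $t$ the experts report $f_t\in[-1,1]^M$, the decision maker chooses $b_t\in\triangle^M$, and the target $y_t\in[-1,1]$ is revealed. Let $e_t\equiv y_t\mathbf 1-f_t$ and $\ell_t(b)\equiv(b^\top e_t)^2$. Define
$$
R_T(b)\equiv\frac1T\sum_{t=1}^T[\ell_t(b_t)-\ell_t(b)],\qquad
\bar R_T\equiv\sup_{\text{data}}\max_m R_T(\iota_m).
$$

Fix integer bandwidths $h=h_T$ with $h\to\infty$ and $h/T\to0$. A *kernel* is a function $K\in L^1(0,\infty)$, possibly signed, extended by zero to the left. Its lag weights and moment matrix are
$$
[K]_n\equiv\int_{(n-1)/h}^{n/h}K(u)\,du,\qquad
\Sigma_t(K)\equiv\sum_{n=1}^{t-1}[K]_n\,e_{t-n}e_{t-n}^\top .
$$
The uniform density on $(0,r]$ gives a rolling window of length $rh$. An exponential density gives geometric discounting.

Let $\mathcal V$ be the span of linearly independent kernels $K_1,\dots,K_k$ that do not depend on $T$. A *$\mathcal V$-rule* sets
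$$
b_t=F_{T,t}\big(f_t,\Sigma_t(K_1),\dots,\Sigma_t(K_k)\big)
$$
for arbitrary Borel maps $F_{T,t}$ into $\triangle^M$. Because $b^\top\Sigma_t(K)b$ is the weighted past loss of $b$, this class includes constrained Bates–Granger weights, inverse mean squared error weights, and best subset averages. It also includes egalitarian committees with a preassigned penalty, and averages of all these methods across windows. The restriction is that the rule keeps no other record of the past.

Equal weights never lose to themselves, so a comparison with them needs a minimal requirement of learning. We call a rule *responsive* if, for each $m$,
$$
\limsup_{T\to\infty}\ \sup\ \mathbb E R_T(\iota_m)\leq0,
$$
where the supremum is over laws with independent rounds under which expert $m$ has the smallest mean squared error in every round, ties allowed.

## 3 Forecasting with Committees of Kernels

### 3.1 Divisible Families

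**Definition.** A nonempty compact set $\mathcal K\subset L^1(0,\infty)$ of probability densities is a *divisible family* if, for every $K\in\mathcal K$ and $\alpha\in(0,1)$, there is a random pair $(U,K')\in[0,\infty)\times\mathcal K$ such that
$$
K(u)\,du=\mathbb E\big[\alpha\,\delta_U(du)+(1-\alpha)K'(u-U)\,du\big].\tag{1}
$$

Thus a lag with density $K$ can be generated by stepping back $U$, stopping with probability $\alpha$, and otherwise adding a lag drawn from $K'$. For a family with one member, (1) is the geometric infinite divisibility of Klebanov, Maniya, and Melamed (1984), which the exponential density satisfies. With several members, the kernel may change after each step.

### 3.2 Egalitarian Ridge Committees

For a density $K$ and a penalty $\lambda>0$, the egalitarian ridge weights are
$$
\hat b_t(K,\lambda)\equiv\arg\min_{b\in\triangle^M}\left\{b^\top\Sigma_t(K)b+\lambda\|b-\mathbf 1/M\|_2^2\right\}.
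$$
A *ridge committee* is the simple average of these weights over a finite list of densities in $\mathcal V$, with repetitions allowed. The list and the penalty may depend on $T$, but not on $t$ or the data.

**Theorem 1.** *In the setting of Section 2, the following are equivalent.*

*(i) For some $M\geq2$, some $\mathcal V$-rule satisfies $\liminf_T\bar R_T\leq0$.*

*(ii) For infinitely many $M$, some responsive $\mathcal V$-rule satisfies $\limsup_T\sup_{\rm data}R_T(\mathbf 1/M)\leq0$.*

*(iii) $\mathcal V$ contains a divisible family.*

*(iv) For every $M\geq2$, some ridge committee satisfies $\limsup_T\sup_{\rm data}\max_{b\in\triangle^M}R_T(b)\leq0$.*

Statement (i) asks only that some rule match the best expert in a panel of one size. Statement (iv) gives a specific method that matches every fixed combination in every panel. For vanishing regret, therefore, discrete selection and other nonlinear uses of the moment matrices add nothing.

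**Proposition 1.** *If $\int_t^\infty|K_j|=o(e^{-ct})$ for every $j$ and every $c>0$, then $\mathcal V$ contains no divisible family.*

This covers any finite collection of uniform, triangular, Epanechnikov, and one-sided Gaussian kernels. With such kernels, every $\mathcal V$-rule has worst-case regret bounded away from zero. For all sufficiently large $M$, every responsive $\mathcal V$-rule also loses to equal weights on some data by a margin that does not vanish.

**Proposition 2.** *For every $k\geq2$, some $k$-dimensional space $\mathcal V$ contains a divisible family although none of its proper subspaces does.*

The average in (iv) therefore cannot in general be replaced by a rule based on one fixed kernel.

**Remark 1.** The hedge egalitarian committees algorithm (HECA) of Su (2021) keeps additional state and is not a $\mathcal V$-rule. However, its stated regret bound does not hold, for the reason that Orabona and Pál (2018) identify in mirror descent with decreasing step sizes.

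Let two experts always report $d$ and $-d$, let all penalties be positive, and take HECA's initial loss bound to be $d^2$. Set $y_t=d$ for $t\leq n$, including the presample, and $y_t=0$ afterward. Apart from boundedly many rounds, the two committees lose $(0,\kappa d^2)$ before the change and $(d^2,0)$ after it. Here $\kappa\in(0,1)$ reflects the shrinkage. For $t>n$, HECA's log odds on the first committee are
$$
2\sqrt{\log2}\,\big[(1+\kappa)\sqrt n-\sqrt t\big]+O(1).
$$
At $T=\lfloor(1+\kappa)^2n\rfloor$, its cumulative loss is $(2\kappa+\kappa^2)d^2n+o(n)$, while the second committee loses $\kappa d^2n+O(1)$. Its average regret thus tends to $d^2\kappa/(1+\kappa)>0$. None of our results uses that bound.

## 4 A Study on Rolling Windows

Proposition 1 rules out vanishing regret with $k$ rolling windows. The following algorithm comes close by averaging over all subsets of the windows.

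**Algorithm 1: Hedge Window Committees**

*Require:* window lengths $n_j=\Lambda^{k-j}h$ for $j=1,\dots,k$, where $\Lambda=4^{k+2}$.

For each round $t$:

1. Compute $x^j_{t,m}=n_j^{-1}\sum_{n=1}^{n_j}\ell_{t-n}(\iota_m)$, with $\ell_s=0$ for $s\leq0$.
2. For each $S\subseteq\{1,\dots,k\}$, define $b^S_t\in\triangle^M$ by $b^S_{t,m}\propto\exp\{-\frac18\sum_{j\in S}2^{k-j}x^j_{t,m}\}$.
3. Output $b_t=2^{-k}\sum_Sb_t^S$.

**Theorem 2.** *In the setting of Section 2, let $k\geq1$ and $M\geq2$.*

*(a) If $\mathcal V$ is spanned by the uniform densities on $(0,r_1],\dots,(0,r_k]$, then every $\mathcal V$-rule satisfies*
$$
\liminf_{T\to\infty}\bar R_T\geq\frac{6^{-k}}{32k}.
$$

*(b) For every $T$, Algorithm 1 satisfies*
$$
\bar R_T\leq9\cdot2^{-k}\left(1+\frac{2n_1}{T}\right)\log M .
$$

For fixed $M$, it follows that $\Theta(\log(1/\varepsilon))$ rolling windows are necessary and sufficient for long-run regret $\varepsilon$. The lower bound uses an environment in which one expert is persistently better, yet the $k$ window averages give no indication of who will be better in the next round.

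**Remark 2.** The moment matrices determine the past loss of every equally weighted subset of experts. Running Algorithm 1 on these $2^M-1$ subsets gives the bound in (b), with $M\log2$ in place of $\log M$, against all of them. This includes the equal-weight scheme.

## 5 Conclusion

For finitely many moving kernels with a common bandwidth, the possibility of no-regret combination depends only on their span, and divisibility is the exact criterion. When it holds, averaging ridge regressions is enough. When it fails, no other use of the same moment matrices removes the regret.

These are worst-case statements, and they do not say how rolling windows perform in a particular survey. The exact base of the exponential rate in Theorem 2 remains open, as does the corresponding criterion for kernels whose shapes change over time.

## Appendix A Technical Proofs

### A.1 Proof of Theorem 1

Statement (iv) implies (i) and (ii). We show that either of these implies (iii), and then that (iii) implies (iv).

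Write $\mathbf K=(K_1,\dots,K_k)^\top$ and $v=\int\mathbf K$. A *process* is a uniformly bounded, jointly measurable, strictly stationary real process $(g(t))_{t\in\mathbb R}$ that is continuous in mean. Processes are closed under scaling, finite mixtures, and independent sums. For a process $g$, put
$$
G_g=g(0),\qquad X_g=\int_0^\infty\mathbf K(u)g(-u)\,du .
$$

We need a process that perturbs $X_g$ in every direction. By uniqueness of Fourier transforms, there are $\omega_1,\dots,\omega_J>0$ such that the vectors $\int\mathbf K(u)\cos(\omega_iu)du$ and $\int\mathbf K(u)\sin(\omega_iu)du$ span $\mathbb R^k$. Let $\xi\in\mathbb R^{2J}$ have a smooth rotation-invariant density that is positive exactly on the open unit ball. Set
$$
\zeta(t)=J^{-1/2}\sum_{i=1}^J(\xi_{2i-1}\cos\omega_it+\xi_{2i}\sin\omega_it).
$$
Then $\zeta$ is a process with $|\zeta|\leq1$. Since $X_\zeta$ is a surjective linear image of $\xi$, it has a bounded continuous density that is positive at zero. Copies of $\zeta$ are always independent of everything else.

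#### Step 1: Reduction to a continuous function

**Lemma 1.** *Fix a $\mathcal V$-rule, $d\in(0,1]$, an integer $q\geq4$, and an infinite set of horizons. There are a subsequence of these horizons and a continuous $F:\mathbb R^k\to[0,1]$ with the following property. For every process with $|g|\leq1$ there are random data such that, for all $b\in\triangle^M$, along the subsequence,*
$$
\liminf\mathbb ER_T(b)\geq\Big(1-\frac3q\Big)\Big\{2d\,\mathbb E\big[G_g(b^\top\iota_1-F(X_g))\big]-d^2\Big\}-\frac3q .\tag{2}
$$
*If $g\geq d/2$, these data are a mixture of laws with independent rounds in which expert 1 always has the smallest mean squared error.*

*Proof.* Make experts $2,\dots,M$ identical, so that moment matrices may be regarded as $2\times2$. Let $z_1=(0,1)^\top$, $z_2=(1,1)^\top$, and $z_3=(-1,1)^\top$. The matrices $z_iz_i^\top$ span the symmetric $2\times2$ matrices. Take three copies $\zeta_1,\zeta_2,\zeta_3$ of $\zeta$.

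If $t\equiv i\pmod q$ with $i\in\{1,2,3\}$, set $y_t=0$ and choose the forecasts so that
$$
e_t=\sqrt{(1+\zeta_i(t/h))/2}\;z_i .
$$
Call the other rounds *ordinary*. In an ordinary round, expert 1 reports $d$ and the others report $0$. Given $g$, the targets $y_t\in\{-1,1\}$ in these rounds are independent with means $g(t/h)$. Conditioning on $g$ and the $\zeta_i$ proves the last assertion.

In an ordinary round $e_te_t^\top$ is affine in $y_t$. With $\gamma=1-3/q$, the list of moment matrices therefore equals
$$
c_{T,t}+\Gamma Y_t+N_t,\qquad Y_t=\gamma^{-1}\sum_{s<t\text{ ordinary}}[\mathbf K]_{t-s}\,y_s .
$$
Here $c_{T,t}$ is deterministic, $\Gamma$ is a fixed linear map, and $N_t$ is linear in the $\zeta_i$.

The following two limits hold uniformly over $\sqrt{hT}\leq t\leq T$. For continuous kernels with compact support they are Riemann-sum approximations over blocks of $q$ rounds. They extend to integrable kernels because $\sum_n|[K]_n|\leq\|K\|_1$.

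First, by stationarity $N_t$ has the law of $L_{T,t}(\xi^1,\xi^2,\xi^3)$, where $\xi^i$ is the coefficient vector of $\zeta_i$. The linear maps $L_{T,t}$ converge to the surjection
$$
(\xi^1,\xi^2,\xi^3)\mapsto\frac1{2q}\sum_{i=1}^3X_{\zeta_i}\otimes z_iz_i^\top .
$$
Second,
$$
\mathbb E\Big\|Y_t-\int_0^\infty\mathbf K(u)g(t/h-u)\,du\Big\|_2\to0 .
$$
This uses the continuity of $g$ in mean, and the fact that the conditional variance of $Y_t$ is at most $\gamma^{-2}\sum_n\|[\mathbf K]_n\|_2^2\to0$.

In an ordinary round, let $\theta_{T,t}(\cdot)$ be the weight on expert 1 as a function of the moment matrices, and put
$$
\tilde F_{T,t}(x)=\mathbb E\,\theta_{T,t}(c_{T,t}+\Gamma x+N_t).
$$
For large $T$ the maps $L_{T,t}$ have uniformly bounded right inverses. A shift of $x$ can thus be written as a shift of the smooth density of $(\xi^1,\xi^2,\xi^3)$. Hence the $\tilde F_{T,t}$ are uniformly Lipschitz. They do not depend on $g$. Writing $\theta_t$ for the realized weight, the second limit and stationarity give
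$$
\mathbb E[\theta_ty_t]=\mathbb E[G_g\tilde F_{T,t}(X_g)]+o(1).
$$
By the Arzelà–Ascoli theorem, the average of $\tilde F_{T,t}$ over ordinary $t\geq\sqrt{hT}$ converges locally uniformly along a subsequence to some $F$.

Finally, $\ell_t(b_t)-\ell_t(b)\geq2d(b^\top\iota_1-\theta_t)y_t-d^2$ in ordinary rounds, and this difference is at least $-1$ in the other rounds. The first $\sqrt{hT}=o(T)$ rounds are negligible. Averaging gives (2). ∎

Assume (i) or (ii), and fix $\varepsilon\in(0,1)$. Apply Lemma 1 with $d=\varepsilon/2$ and $q$ large. Under (i), use horizons that attain the lower limit, with $b=\iota_2$ and $b=\iota_1$. Under (ii), take $M\geq2/\varepsilon$ and use $b=\mathbf 1/M$ and, by responsiveness, $b=\iota_1$. In both cases there is a continuous $F:\mathbb R^k\to[0,1]$ with
$$
\mathbb E[G_gF(X_g)]\geq
\begin{cases}
-\varepsilon&\text{if }|g|\leq1,\\
\mathbb EG_g-\varepsilon&\text{if }\varepsilon\leq g\leq1 .
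\end{cases}\tag{3}
$$

#### Step 2: A convex cone

Define the signed measure $m_g(B)=\mathbb E[G_g1\{X_g\in B\}]$. Call $g$ *unprofitable* if $m_g\leq0$. Let $\mathcal N$ be the closure of the union of the supports of $X_g$ over all unprofitable $g$.

For independent $g$ and $g'$,
$$
m_{g+g'}=m_g*\operatorname{law}(X_{g'})+\operatorname{law}(X_g)*m_{g'} .\tag{4}
$$
Unprofitable processes are therefore closed under independent sums, as well as under nonnegative scaling and finite mixtures. Hence $\mathcal N$ is a closed convex cone. The process $\zeta-1$ is unprofitable, so $X_\zeta-v\in\mathcal N$ almost surely and $-v\in\operatorname{int}\mathcal N$.

**Lemma 2.** *Suppose that $m_g$ is bounded above by a multiple of Lebesgue measure restricted to a compact set $C\subset\operatorname{int}\mathcal N$. Then $m_g+Lm_{g'}\leq0$ for some unprofitable $g'$ and some $L>0$. Consequently, $X_g\in\mathcal N$ almost surely.*

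*Proof.* Fix $x\in C$ and choose $\delta>0$ with $x+2\delta v\in\mathcal N$. The density of $\delta X_\zeta$ is bounded away from zero on a ball of some radius $2r$ about the origin. Choose an unprofitable $g_x$ such that $\|X_{g_x}-x-2\delta v\|_2<r$ with positive probability, and let $g''=g_x+\delta(\zeta-2)$. By (4),
$$
m_{g''}\leq-\delta\operatorname{law}(X_{g''}).
$$
The density of $X_{g''}$ is bounded away from zero on the ball of radius $r$ about $x$. Cover $C$ with finitely many such balls, and let $g'$ be an equal mixture of the corresponding processes. This proves the first claim. The mixture of $g$ and $g'$ in proportions $1:L$ is then unprofitable, which proves the second. ∎

We claim that $\mathcal N\neq\mathbb R^k$. Otherwise Lemma 2 applies to $g=2+\zeta$ and gives $m_g+Lm_{g'}\leq0$. Multiply both processes by a constant $s>0$ so that both are bounded by one. The inequality is preserved. Integrating the function $F$ from (3) against it gives $0\geq s-(1+L)\varepsilon$ for every small $\varepsilon$, a contradiction.

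Since $\mathcal N$ is a proper closed convex cone with $-v$ in its interior, the set
$$
W=\{w:\ w^\top v=1,\ w^\top x\leq0\text{ for all }x\in\mathcal N\}
$$
is nonempty and compact. Put $p(x)=\max_{w\in W}w^\top x$. Then $\mathcal N=\{p\leq0\}$, $p(x+cv)=p(x)+c$, and $p(X_\zeta)\leq1$ almost surely.

#### Step 3: A maximum principle

For every process $g$ and every $c\in\mathbb R$,
$$
p(X_g)\leq c\text{ a.s. on }\{G_g>c\}\quad\Longrightarrow\quad p(X_g)\leq c\text{ a.s.}\tag{5}
$$
To see this, let $g'=g-c+\delta(\zeta-2)$. On $\{G_{g'}>0\}$ we have $G_g>c$, and hence $p(X_{g'})\leq-\delta$. Moreover, $X_{g'}$ is bounded and has a bounded density. Lemma 2 gives $p(X_{g'})\leq0$ almost surely. Letting $\delta\downarrow0$ proves (5).

We next transfer (5) to a single path. For $\varphi\in C_c([0,\infty))$, write $x_\varphi(u)=\int_0^\infty\mathbf K(s)\varphi(u+s)\,ds$. We claim that for $c\geq0$,
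$$
p(x_\varphi(u))\leq c\text{ whenever }\varphi(u)>c\quad\Longrightarrow\quad p(x_\varphi(0))\leq c .\tag{6}
$$
Let $\varphi$ be supported in $[0,A]$. Let $\bar g$ have period $A+B$, equal $\varphi(-t)$ on $[-A,0]$, and vanish on $(0,B)$. The function $\bar x=\mathbf K*\bar g$ is continuous and periodic. For $0\leq u\leq A$,
$$
|p(\bar x(-u))-p(x_\varphi(u))|\leq\epsilon_B\equiv\max_{w\in W}\|w\|_2\,\|\varphi\|_\infty\int_B^\infty\|\mathbf K\|_2 .
$$
A uniformly random shift of $\bar g$ is a process that satisfies the hypothesis of (5) at level $c+\epsilon_B$. Thus $p(\bar x)\leq c+\epsilon_B$ almost everywhere, and everywhere by continuity. Evaluating at zero and letting $B\to\infty$ proves (6).

#### Step 4: Divisibility

Let $K_w=w^\top\mathbf K$ for $w\in W$, so that $\int K_w=1$. Applying (6) with $c=0$ to all $\varphi\leq0$ shows that $K_w\geq0$. Hence $\mathcal K=\{K_w:w\in W\}$ is a compact set of densities in $\mathcal V$.

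Fix $\alpha\in(0,1)$ and $w\in W$. Define $Q\varphi\in C_0([0,\infty)\times W)$ by
$$
(Q\varphi)(u,w')=\alpha\varphi(u)+(1-\alpha)\,w'^\top x_\varphi(u),
$$
and let $c=\max\{0,\sup Q\varphi\}$. If $\varphi(u)>c$, then $p(x_\varphi(u))\leq c$. By (6),
$$
\int\varphi K_w\leq\max\{0,\sup Q\varphi\}.
$$
The linear functional $Q\varphi\mapsto\int\varphi K_w$ is therefore well defined and dominated by the sublinear functional $\psi\mapsto\max\{0,\sup\psi\}$. By the Hahn–Banach and Riesz theorems, it is integration against a nonnegative measure of mass at most one on $[0,\infty)\times W$. This is identity (1) for that measure. Comparing total masses in (1) shows that the measure is a probability. Thus (iii) holds.

#### Step 5: Statement (iii) implies (iv)

Fix $\lambda\in(0,1/2)$, and set $\alpha=\lambda^2$ and $\eta=\lambda^3$. Let $H_1,\dots,H_I$ be an $\eta$-net of the divisible family in $L^1$. Apply (1) to $H_i$ and round $K'$ to the net. Let $P_{ij}$ be the law of $U$ restricted to the event that $K'$ is rounded to $H_j$. These measures have densities because $\alpha\sum_jP_{ij}\leq H_i$, and
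$$
\Big\|H_i-\sum_jP_{ij}*\big(\alpha\delta_0+(1-\alpha)H_j\big)\Big\|_1\leq\eta .\tag{7}
$$
The masses of the $P_{ij}$ form a stochastic matrix. Let $\mu$ be a stationary distribution of that matrix.

Set $\ell_t=0$ for $t\leq0$, and define functions on $\triangle^M$ by
$$
S^i_t=\sum_{n\geq1}[H_i]_n\ell_{t-n},\qquad Z^i_t=\alpha\ell_t+(1-\alpha)S^i_t .
$$
For integrable $P$ and $H$, we have $\sum_n|[P*H]_n-([P]*[H])_n|\to0$ as $h\to\infty$. This follows from Riemann sums for continuous functions with compact support, and in general by $L^1$ approximation. Since $0\leq\ell_t\leq4$, inequality (7) gives, for large $T$,
$$
\Big\|S^i_t-\sum_{j,n}[P_{ij}]_nZ^j_{t-n}\Big\|_\infty\leq8\eta .\tag{8}
$$

Fix $b^*\in\triangle^M$ and let $\rho(b)=\|b-\mathbf 1/M\|_2^2\leq1$. The functional
$$
\Psi(S)=(S+\lambda\rho)(b^*)-\min_b(S+\lambda\rho)(b)
$$
is nonnegative, convex, and 2-Lipschitz in the supremum norm, with $\Psi(0)\leq\lambda$. Write $b^i_t=\hat b_t(H_i,\lambda)$. If $\|b-b^i_t\|_2=r$, then
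$$
(S^i_t+\lambda\rho)(b)\geq\min(S^i_t+\lambda\rho)+\lambda r^2,\qquad
\ell_t(b)\geq\ell_t(b^i_t)-4\sqrt M\,r .
$$
Combining these inequalities with weights $1-\alpha$ and $\alpha$, and minimizing over $r$, gives
$$
\min(Z^i_t+\lambda\rho)\geq(1-\alpha)\min(S^i_t+\lambda\rho)+\alpha\ell_t(b^i_t)-8M\alpha^2/\lambda .
$$
Consequently,
$$
\alpha[\ell_t(b^i_t)-\ell_t(b^*)]\leq\Psi(S^i_t)-\Psi(Z^i_t)+\alpha\lambda+8M\alpha^2/\lambda .\tag{9}
$$

By (8) and Jensen's inequality,
$$
\Psi(S^i_t)\leq\sum_{j,n}[P_{ij}]_n\Psi(Z^j_{t-n})+16\eta .
$$
Multiply by $\mu_i$ and sum over $i$ and $t\leq T$. By stationarity of $\mu$, the terms with $n<t$ total at most $\sum_j\mu_j\sum_{t=1}^T\Psi(Z^j_t)$. The terms with $n\geq t$ involve only $\Psi(0)$, and they total $o(T)$ because $h/T\to0$. Thus (9) gives
$$
\sum_i\mu_i\,\frac1T\sum_{t=1}^T[\ell_t(b^i_t)-\ell_t(b^*)]\leq(8M+17)\lambda+o(1),
$$
uniformly in the data and in $b^*$.

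Replace $\mu$ by a rational probability vector within $\lambda/4$ in one-norm. By convexity of the loss, the corresponding ridge committee has regret at most $(8M+18)\lambda+o(1)$. Letting $\lambda$ decrease to zero sufficiently slowly with $T$ proves (iv). ∎

### A.2 Proof of Proposition 1

Suppose that $\mathcal K\subset\mathcal V$ is divisible. By compactness, there is $\delta>0$ with $\int_0^\delta K\leq1/4$ for all $K\in\mathcal K$. Identity (1) with $\alpha=1/2$ then gives $\mathbb P(U>\delta)\geq1/2$. Let $H(t)=\inf_{K\in\mathcal K}\int_t^\infty K$. The same identity gives $H(t+\delta)\geq H(t)/4$. Hence $H(n\delta)\geq4^{-n}$, which contradicts the assumed decay. ∎

### A.3 Proof of Proposition 2

Choose positive, rationally independent numbers $l_1,\dots,l_k$, with indices read modulo $k$. Put $L_{i,n}=l_i+\dots+l_{i+n-1}$ and $L_{i,0}=0$. Let $\nu$ be a unit-rate Poisson process, and let $\tau$ be an independent exponential variable with mean one. Let $K_i^\epsilon$ be the density of $\epsilon\tau+L_{i,\nu(\tau)}$.

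The variable $\tau$ is distributed as an exponential variable $\sigma$ with mean $\alpha$ plus, with probability $1-\alpha$, an independent copy of $\tau$. Therefore (1) holds for $K_i^\epsilon$ with
$$
U=\epsilon\sigma+L_{i,\nu(\sigma)},\qquad K'=K^\epsilon_{i+\nu(\sigma)} .
$$
The $k$ densities thus form a divisible family. We show that their span has the required property when $\epsilon$ is small.

As $\epsilon\to0$, $K^\epsilon_i$ converges weakly to $\mu_i=\sum_{n\geq0}2^{-n-1}\delta_{L_{i,n}}$. The point $l_i$ is an atom of $\mu_i$ alone. Hence the $\mu_i$ are linearly independent, and the probability measures in their span are their convex combinations. Choose $\varphi_i\in C_c([0,\infty))$ with $\int\varphi_i\,d\mu_j=1\{i=j\}$. The matrix $(\int\varphi_iK_j^\epsilon)$ tends to the identity. So, for small $\epsilon$, the $K_i^\epsilon$ are linearly independent and the densities in their span have uniformly bounded coefficients.

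Suppose that, along a sequence $\epsilon\to0$, a proper subspace contains a divisible family. Along a subsequence, the coefficient sets of these families converge in Hausdorff distance to a nonempty set lying in a hyperplane through the origin. Let $\mathcal M$ be the corresponding set of convex combinations of the $\mu_i$.

At $\alpha=1/2$, the pairs in (1) are tight because the law of $U$ is at most $2K$. Passing to the limit, every $\mu\in\mathcal M$ satisfies (1) with a random pair $(U,\mu')\in[0,\infty)\times\mathcal M$. In particular, $U$ is almost surely an atom of $\mu$.

Every member of $\mathcal M$ has mass $1/2$ at zero and mass $1/4$ on $\{l_1,\dots,l_k\}$. Comparing these masses in (1) gives
$$
\mathbb P(U=0)=2/3,\qquad\mathbb P(U\in\{l_1,\dots,l_k\})=2/9 .
$$
Hence there are an atom $l_i$ of $\mu$ and a measure $\mu'\in\mathcal M$ such that adding $l_i$ to any atom of $\mu'$ gives an atom of $\mu$.

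Suppose that $\mu'$ has a positive coefficient on $\mu_j$. Let $n\leq k$ be the first index for which $L_{j,n}$ contains $l_i$. Then $l_i+L_{j,n}$ contains $l_i$ twice. In any atom, the multiplicities of $l_1,\dots,l_k$ differ by at most one. This forces $n=k$, that is, $j=i+1$. Thus $\mu'=\mu_{i+1}$.

Repeating the argument with $\mu=\mu_{i+1}$ gives $\mu_{i+2}\in\mathcal M$, and so on. All $k$ measures belong to $\mathcal M$, so its coefficients cannot lie in a hyperplane through the origin. This is a contradiction. ∎

### A.4 Proof of Theorem 2

**Part (a).** We use two classical facts (Dharmadhikari and Joag-Dev, 1988, Chapter 1). Wintner's theorem states that a sum of independent symmetric unimodal variables is symmetric unimodal. Khinchin's theorem states that such a variable has the law of $\Omega V$, where $\Omega\geq0$ and $V$ is independent and uniform on $[-1,1]$. Both allow an atom at zero.

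Let $a=2/(2+3\pi)>1/6$. Let $Z_1,\dots,Z_k$ be independent, with $Z_j=0$ with probability $a$ and $Z_j$ otherwise uniform on $[-3\pi/(2r_j),3\pi/(2r_j)]$. The characteristic function of $Z_j$ at $r_j$ equals
$$
a-(1-a)\frac2{3\pi}=0 .
$$
Representing $\sum_jZ_j$ as $\Omega V$, and writing $\operatorname{sinc}x=\sin x/x$, we obtain
$$
\mathbb P(\Omega=0)=a^k,\qquad\mathbb E\operatorname{sinc}(r_j\Omega)=0\quad(j=1,\dots,k).
$$
Apply Carathéodory's theorem to the conditional law given $\Omega>0$. It yields frequencies $\omega_1,\dots,\omega_{k+1}>0$ and probabilities $\nu_0=a^k,\nu_1,\dots,\nu_{k+1}$ with
$$
\nu_0+\sum_{i=1}^{k+1}\nu_i\operatorname{sinc}(r_j\omega_i)=0\quad(j=1,\dots,k).\tag{10}
$$

Let $\phi(t)\in\mathbb R^{2k+3}$ be the unit vector with coordinates $\sqrt{\nu_0}$, $\sqrt{\nu_i}\cos\omega_it$, and $\sqrt{\nu_i}\sin\omega_it$. Let $\xi$ be uniform on the unit sphere, with first coordinate $\xi_0$, and put $g(t)=\xi^\top\phi(t)$. Then $|g|\leq1$.

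By (10), $\phi(0)$ is orthogonal to each vector $r_j^{-1}\int_0^{r_j}\phi(-u)\,du$. Reflecting $\xi$ in the hyperplane orthogonal to $\phi(0)$ therefore preserves $X_g$ and changes the sign of $G_g$. Thus
$$
\mathbb E[G_gF(X_g)]=0\quad\text{for every bounded Borel }F .
$$
Conditionally on $\xi_0$, however, $g$ is a process with mean $a^{k/2}\xi_0$. Writing a standard normal vector as its length times $\xi$ shows that
$$
\beta\equiv a^{k/2}\,\mathbb E\max\{\xi_0,0\}\geq\frac{a^{k/2}}{\sqrt{2\pi(2k+3)}} .
$$

Apply Lemma 1 with $d=\beta$ to horizons that attain $\liminf\bar R_T$. Use (2) for each conditional process, with $b=\iota_1$ if $\xi_0>0$ and $b=\iota_2$ otherwise. Integrating over $\xi_0$ gives
$$
\liminf\bar R_T\geq(1-3/q)\beta^2-3/q .
$$
Let $q\to\infty$ and note that $2\pi(2k+3)\leq32k$.

**Part (b).** Now write $\ell_t\in[0,4]^M$ for the vector of the experts' losses, extended by zero outside $\{1,\dots,T\}$. Sums over $t$ run over all integers. Put $\lambda=8\cdot2^{-k}$ and
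$$
\Phi(x)=-\lambda\log\Big(\frac1M\sum_{m=1}^Me^{-x_m/\lambda}\Big).
$$
This function is concave and 1-Lipschitz in the supremum norm. It satisfies $\Phi(0)=0$ and $\Phi(x)\leq x_m+\lambda\log M$ for every $m$.

Let $S$ be a uniformly random subset of $\{1,\dots,k\}$. Define
$$
s^j_t=\sum_{i\in S,\,i\leq j}2^{-i}x^i_t,\qquad z^k=\ell,\qquad z^{j-1}=\tfrac12(z^j+x^j),
$$
$$
J_j=2^j\sum_t\mathbb E\big[\Phi(s^j_t+2^{-j}z^j_t)-\Phi(s^j_t)\big].
$$
Because $e\mapsto\exp(-e^2/8)$ is concave on $[-2,2]$, the loss of $b^S_t$ is at most
$$
-8\log\sum_mb^S_{t,m}e^{-\ell_{t,m}/8}=2^k\big[\Phi(s^k_t+2^{-k}\ell_t)-\Phi(s^k_t)\big].
$$
By convexity, the cumulative loss of Algorithm 1 is at most $J_k$. Averaging over whether $j\in S$ gives the identity
$$
J_j=J_{j-1}+2^{j-1}D_j,\qquad
D_j=\sum_t\mathbb E\big[\Phi(s^{j-1}_t+2^{-j}z^j_t)-\Phi(s^{j-1}_t+2^{-j}x^j_t)\big].
$$

To bound $D_j$, let $\bar z_t=n_j^{-1}\sum_{n=1}^{n_j}z^j_{t-n}$. The sequence $z^j$ is a fixed convex combination of lags $0,\dots,n_{j+1}$ of $\ell$, where $n_{k+1}=0$. Hence $\bar z$ is the same combination of lags of $x^j$, and $\|\bar z_t-x^j_t\|_\infty\leq4/\Lambda$. By concavity and a shift of the summation index,
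$$
\sum_t\Phi(s^{j-1}_t+2^{-j}\bar z_t)\geq\frac1{n_j}\sum_{n=1}^{n_j}\sum_t\Phi(s^{j-1}_{t+n}+2^{-j}z^j_t).
$$
Also, $\|s^{j-1}_{t+n}-s^{j-1}_t\|_\infty\leq4/\Lambda$ for $n\leq n_j$. Each of these two differences is nonzero for at most $T+2n_1$ values of $t$. Therefore $D_j\leq6(T+2n_1)/\Lambda$, and
$$
J_k\leq J_0+\frac{6\cdot2^k}{\Lambda}(T+2n_1)\leq J_0+2^{-k}(T+2n_1)\log M .
$$

Finally, $z^0$ vanishes outside $\{1,\dots,T+n_1\}$ and has the same sum as $\ell$. For every $m$,
$$
J_0=\sum_t\Phi(z^0_t)\leq\sum_t\ell_{t,m}+8\cdot2^{-k}(T+n_1)\log M .
$$
The last two inequalities prove (b). ∎
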